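# Stochastic Gradient Samplers and Robust Posteriors in Proportional Dimension: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, a stochastic gradient algorithm can be tuned so that its stationary law matches the sampling distribution of the maximum likelihood estimator, even under misspecification. We determine how far this can be taken in linear regression when the dimension $d$ is proportional to the sample size $n$. For Gaussian designs there is a sharp threshold $\gamma_\star\approx0.217$. Below it, an explicit distribution is calibrated for all regular contrasts throughout a neighbourhood of the model. Above it, no data-dependent probability distribution is calibrated in any neighbourhood, however small. This excludes every sampler, generalized posterior and bootstrap, although a valid confidence interval exists for each contrast whenever $d/n$ stays below one. For the bagged posterior the threshold is about $0.526$. We also show that stochastic gradient descent with its fixed-dimensional fiducial tuning corrects exactly for degrees of freedom, and that no method is calibrated over a wider range of worst-case leverages.

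## 1 Introduction

A misspecified posterior usually has the wrong covariance. The standard remedy is to replace it by a distribution with the sandwich covariance of the estimator (Müller, 2013), or with a combination of the sandwich and posterior covariances (Huggins and Miller, 2019). The bootstrap has the same aim. Each produces a single distribution on the parameter space, whose draws can then be used for any contrast.

Building on Mandt et al. (2017), Negrea et al. (2022) showed that minibatch noise can do this work. Suitably tuned stochastic gradient descent (SGD) has the sandwich as its limiting stationary covariance, and they call the result a *local fiducial distribution*. Added Gaussian noise gives the bagged posterior. Their theory holds the dimension fixed, and they leave open models whose dimension grows with the sample size. Yet large models are the main reason to use stochastic gradients.

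We ask whether the target can still be reached when $d/n\to\gamma>0$, by any tuning or by any other method. Our main result gives the answer for least squares with a Gaussian design. A local fiducial distribution that tolerates some misspecification exists if $\gamma<\gamma_\star$, and does not exist if $\gamma>\gamma_\star$, where

$$\gamma_\star=\sup_{b>0}\frac{1-b\mu(b)}{1+\mu(b)}\approx0.217,\qquad \mu(b)=\mathbb E\frac1{Z^2+b},\quad Z\sim\mathrm N(0,1).$$

About $4.6$ observations per parameter are therefore required.

Above the threshold, the variance of each contrast can still be estimated consistently. What fails is that these estimates cannot all be marginal variances of one probability distribution. The proof establishes an asymptotic completeness property: any calibrated covariance must agree, on a rich algebra of test matrices, with one particular unbiased estimator. That estimator acquires negative spectrum at $\gamma_\star$.

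### 1.1 Implications for sampling

The lower bound places no restriction on computation or on how a procedure uses the data. It covers adaptive preconditioning, momentum and control variates.

We also analyze the fiducial tuning of Negrea et al. (2022) at batch size one. With equal error variances, its stationary covariance is exactly unbiased for every design with leverages below one. With unequal variances, it is calibrated as soon as the largest leverage tends to zero. For worst-case designs, no procedure can weaken that condition.

### 1.2 Implications for frequentist inference

Bickel and Freedman (1983) and Mammen (1993) studied the bootstrap in growing dimension. El Karoui and Purdom (2018) showed that the usual bootstraps fail in proportional dimension and proposed corrections for identically distributed errors. Clarté et al. (2024) analyze further resampling methods, and Liang and Ma (2026) propose a new one. These works treat particular schemes. Our result says when a scheme that is robust to unequal variances can exist.

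Consistent standard errors for a single contrast are available in this regime (Cattaneo et al., 2018; Dobriban and Su, 2018; Kline et al., 2020). They descend from the unbiased estimators of Rao (1970) and can be negative. The conflict between unbiasedness and nonnegativity is classical for *quadratic* estimators of variance components (LaMotte, 1973; Pukelsheim, 1981). We show that above $\gamma_\star$ no positive semi-definite estimator of any form is even consistent contrast by contrast. To our knowledge, neither this impossibility nor the threshold was known.

### 1.3 Notation

For matrices, $\|A\|$, $\|A\|_F$ and $\|A\|_1$ are the operator, Frobenius and trace norms, and $|A|_4=(\sum_{ij}A_{ij}^4)^{1/4}$. We write $\operatorname{dg}A$ for the diagonal part and $A\circ B$ for the entrywise product. For a vector $v$, $v^2$ is its entrywise square, $\bar v$ is its mean, and $f[v]=\operatorname{diag}(f(v_1),\dots,f(v_n))$. The standard normal density and distribution function are $\phi$ and $\Phi$.

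## 2 Robust posteriors and stochastic gradient sampling

We observe $y=X\theta_\star+\varepsilon$, where $X\in\mathbb R^{n\times d}$ has rank $d$ and rows $x_i^\top$. Inference is conditional on $X$. The errors are independent and centred, with variances $\sigma^2=(\sigma_i^2)_{i\le n}$. The working model has standard normal errors and a flat prior.

After a linear reparametrization we may assume $X^\top X=I$. Put

$$P=XX^\top,\qquad M=I-P,\qquad \gamma_n=d/n,\qquad Q=P-\gamma_nI,\qquad \ell=\max_iP_{ii}.$$

The estimator is $\hat\theta=X^\top y$ and the residual vector is $e=M\varepsilon$. The working posterior is $\mathrm N(\hat\theta,I)$, whereas the covariance of $\hat\theta$ is the sandwich

$$\Sigma=X^\top\operatorname{diag}(\sigma^2)X.$$

A *Gaussian design* has, before normalization, i.i.d. centred Gaussian rows with any nonsingular covariance. Its column space is uniformly distributed.

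For $\delta\in(0,1/2]$, let $\mathcal E_\delta$ be the set of error laws under which the $\varepsilon_i$ are independent with symmetric densities between $(1-\delta)\phi$ and $(1+\delta)\phi$. Fix any sequence $\eta_n\to0$ with $\eta_n\ge n^{-1/2}\log n$. The *regular contrasts* are

$$\mathcal A=\{a\in\mathbb R^d:\ \|a\|=1,\ \|Xa\|_\infty\le\eta_n\}.$$

A *procedure* $\Pi$ assigns to the data a probability distribution $\Pi(\cdot\mid y)$ on $\mathbb R^d$. It may depend on $X$ and $\delta$ and may use auxiliary randomness. For $\kappa\ge0$, define

$$\operatorname{err}_\kappa(\Pi)=\sup_{\theta_\star,\ \mathcal E_\delta,\ a\in\mathcal A}\mathbb E\sup_t\left|\Pi\{a^\top(\theta-\hat\theta)\le t\mid y\}-\Phi\!\left(\frac t{\sqrt{a^\top\Sigma a+\kappa}}\right)\right|,\qquad R_n=\inf_\Pi\operatorname{err}_\kappa(\Pi).$$

We call $\Pi$ *calibrated* if $\operatorname{err}_\kappa(\Pi)\to0$. The case $\kappa=0$ is the local fiducial target, and is also the usual definition of bootstrap consistency. After rescaling about $\hat\theta$, the case $\kappa=w_2/w_1$ covers the covariance $w_1\Sigma+w_2I$. The bagged posterior has $\kappa=1$.

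The fiducial tuning of Negrea et al. (2022) preconditions by the inverse Hessian and, in their parametrization, uses step size $4/n$ at batch size one. Here it becomes

$$\theta_{k+1}=\theta_k+2x_{I_k}(y_{I_k}-x_{I_k}^\top\theta_k),\qquad I_k\ \text{i.i.d. uniform on }\{1,\dots,n\}.\tag{1}$$

## 3 Calibration and its limits

All proofs are in the appendices.

### 3.1 The threshold

Define

$$\gamma_\star(\kappa)=\sup_{b>0}\frac{1+(\kappa-b)\mu(b)}{1+(1+\kappa)\mu(b)},\qquad \tilde\Sigma=\frac{X^\top\operatorname{diag}(e^2)X-\gamma_n\,n^{-1}\|e\|^2\,I}{(1-\gamma_n)^2}.$$

Since $\mu(x^2)=\Phi(-x)/\{x\phi(x)\}$, a one-dimensional maximization gives $\gamma_\star(0)\approx0.217$ and $\gamma_\star(1)\approx0.526$.

**Theorem 1 (Sharp threshold).** *Let the design be Gaussian with $d/n\to\gamma\in(0,1)$, and let $\kappa\ge0$.*

1. *For every $\gamma$ and $\delta$, $\ \sup_{\mathcal E_\delta,\,a\in\mathcal A}\mathbb E|a^\top(\tilde\Sigma-\Sigma)a|\to0$ in probability over $X$.*
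2. *If $\gamma<\gamma_\star(\kappa)$, there is $\delta>0$ for which $R_n\to0$ in probability. This is attained by $\Pi=\mathrm N(\hat\theta,(\tilde\Sigma+\kappa I)_+)$, where $(\cdot)_+$ is the positive part of a symmetric matrix.*
3. *If $\gamma>\gamma_\star(\kappa)$, then for every $\delta>0$ there is $c>0$ such that $\mathbb P(R_n\ge c)\to1$.*

**Remark 1 (Intervals without a distribution).** By part 1 and Lyapunov's theorem, the Wald intervals based on $a^\top\tilde\Sigma a$ are valid for every $\gamma<1$. That part is in line with the work cited in Section 1.2. Part 3 says that above the threshold these intervals are not, even asymptotically, the credible intervals of any one distribution.

The lower bound does not require a Gaussian design. Let

$$D(X)=|Q|_4+\|\operatorname{dg}Q\|_F.$$

This is bounded when the entries of $Q$ have order $n^{-1/2}$.

**Theorem 2 (Deterministic designs).** *In each of the following cases, $\liminf_nR_n>0$ for every $\delta>0$.*

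1. *$D(X)$ is bounded and $d/n\to\gamma\in(\gamma_\star(\kappa),1)$.*
2. *$\kappa=0$, $m\ge2$ is fixed, and the design consists of $\lfloor n/m^2\rfloor$ two-way tables of size $m\times m$, each with its own row and column effects. Any remaining rows of $X$ are zero.*

In the second case all leverages are below $2/m$.

### 3.2 The stationary law of SGD

**Theorem 3 (Bernstein–von Mises theorem in any dimension).** *Suppose $\ell\le\ell_0<1$, $\sigma_i^2\ge1/K$ and $\mathbb E\varepsilon_i^4\le K$, with $\ell_0$ and $K\ge1$ fixed.*

1. *Given the data, (1) has a unique stationary law $\nu$. Its mean is $\hat\theta$, its lag-$k$ autocovariance is $(1-2/n)^kC$, and*
$$C=X^\top\operatorname{diag}\{(I-P\circ P)^{-1}e^2\}X,\qquad \|\mathbb EC-\Sigma\|\le\frac{2\ell}{1-\ell}\max_{i,j}|\sigma_i^2-\sigma_j^2|.$$
2. *Uniformly over such designs and errors, and over $a\in\mathcal A$,*
$$\mathbb E\sup_t\left|\nu\{a^\top(\theta-\hat\theta)\le t\}-\Phi\!\left(t\big/\sqrt{a^\top(\mathbb EC)a}\right)\right|\to0.$$
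3. *For a Gaussian design with $d/n\to\gamma\in(0,1)$, uniformly over the errors and $a\in\mathcal A$,*
$$a^\top(\mathbb EC)a=\frac{1-\gamma}{1+\gamma}\,a^\top\Sigma a+\frac{2\gamma}{1+\gamma}\,\overline{\sigma^2}+o_P(1).$$

Combining Theorems 2 and 3 gives the following.

**Corollary 1 (Worst-case optimality of SGD).** *Fix $\delta>0$, $\kappa=0$ and a sequence $\ell_n\in(0,1)$. A calibrated procedure exists for every sequence of designs with $\ell\le\ell_n$ if and only if $\ell_n\to0$. In that case the stationary law of (1) is calibrated.*

### 3.3 Discussion of assumptions

The class $\mathcal E_\delta$ is small, which strengthens the lower bounds. The regression function is correct, the errors are symmetric, and their densities are arbitrarily close to the assumed one. The impossibility carries over to every larger class.

Regularity of a contrast ensures that $a^\top\hat\theta$ is asymptotically normal. Under a Gaussian design, any contrast chosen in advance is regular, after normalization, with probability tending to one. The supremum over $a$ is outside the expectation, so simultaneous coverage is not required. We ask only that the same distribution serve whichever contrast is of interest.

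## 4 Practical implications

**Equal variances.** Theorem 3 gives $\mathbb EC=\Sigma$ exactly. The residuals at $\hat\theta$ are too small because of overfitting. SGD evaluates its gradients away from $\hat\theta$, and at this tuning the displacement restores exactly the missing variance. The integrated autocorrelation time of a contrast is $n-1$ iterations, so the one-epoch prediction of Negrea et al. (2022) holds for contrasts in every dimension.

**Unequal variances.** Under a Gaussian design, (1) reproduces only the fraction $(1-\gamma)/(1+\gamma)$ of the sandwich correction. It behaves like a bagged posterior even though no noise is injected. Added Gaussian noise contributes a positive multiple of the posterior covariance, while $\tilde\Sigma$ subtracts such a multiple. Theorem 1 identifies when the subtraction leaves a covariance matrix.

**Above the threshold.** One must give something up. The options include reporting an interval for each contrast separately, or accepting an inflated target with $\gamma_\star(\kappa)>\gamma$.

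## 5 Discussion

In fixed dimension, calibrated intervals and a calibrated distribution are interchangeable. In proportional dimension they separate, and Theorem 1 locates the point at which they do.

Several questions remain. Our positive results are for least squares, and the thresholds for other M-estimators are unknown. We do not treat $\gamma=\gamma_\star(\kappa)$ or quantify the constant $c$, which may be small. The lower bound uses errors near the Gaussian and does not settle the subclass of exactly Gaussian errors with unequal variances.

## Appendix A: Technical results

We use four standard facts.

**(F1)** (Meckes, 2019, Chapter 5.) If $F$ is $L$-Lipschitz on $\mathrm{SO}(n)$ in Frobenius norm, then under Haar measure $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-cnt^2/L^2)$.

**(F2)** (Gordon, 1988.) Let $\mathcal K$ be a closed subset of the unit sphere, with Gaussian width $\omega=\mathbb E\sup_{v\in\mathcal K}g^\top v<k/\sqrt{k+1}$, where $g\sim\mathrm N(0,I)$. A uniform subspace of codimension $k$ meets $\mathcal K$ with probability at most $3.5\exp\{-(k/\sqrt{k+1}-\omega)^2/18\}$.

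**(F3)** (Silverstein and Bai, 1995.) Let $G\in\mathbb R^{n\times d}$ have i.i.d. standard normal entries, with $d/n\to\gamma$. Let $\tau_i$ be i.i.d. real variables independent of $G$. The spectral distribution of $G^\top\operatorname{diag}(\tau)G/d$ converges almost surely to a law whose Stieltjes transform $m(z)$ satisfies

$$\gamma z\,m(z)=1-\gamma-\mathbb E\frac1{1+\tau_1m(z)},\qquad \operatorname{Im}z>0.\tag{2}$$

**(F4)** (Gaussian Poincaré inequalities.) If $v$ is Gaussian with covariance of bounded norm, then $\mathbb E|F(v)-\mathbb EF(v)|^p\lesssim\mathbb E\|\nabla F(v)\|^p$ for $p=2,4$.

We also use the identities

$$Q^2=(1-2\gamma_n)Q+\gamma_n(1-\gamma_n)I,\qquad QX=(1-\gamma_n)X.\tag{3}$$

Set $\varrho=\gamma-\kappa(1-\gamma)$. For each $b>0$, rearranging shows that

$$(b+\varrho)\mu(b)-(1-\gamma)\quad\text{has the sign of}\quad\gamma-\frac{1+(\kappa-b)\mu(b)}{1+(1+\kappa)\mu(b)}.\tag{4}$$

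**Lemma 1.** *For a Gaussian design with $d/n\to\gamma$, $D(X)$ is bounded by an absolute constant with probability tending to one, and $\max_i|Q_{ii}|=o_P(1)$. Uniformly over unit vectors $u\in\mathbb R^n$ with $\|u\|_\infty\le\eta_n$ and over $\beta\in[0,K]^n$,*

$$(u^2)^\top(P\circ P)\beta=\gamma^2(u^2)^\top\beta+\gamma(1-\gamma)\bar\beta+o_P(1),$$
$$(u^2)^\top(M\circ M)\beta=(1-\gamma)^2(u^2)^\top\beta+\gamma(1-\gamma)\bar\beta+o_P(1).$$

*Proof.* The matrix $Q$ has mean zero and is a 2-Lipschitz function of a Haar rotation. By (F1), $\mathbb EQ_{ij}^2=O(n^{-1})$, $\mathbb EQ_{ij}^4=O(n^{-2})$ and $\max_i|Q_{ii}|=o_P(1)$. Thus $\mathbb ED(X)=O(1)$, and $D(X)$ concentrates by (F1).

It remains to show that

$$F=(u^2)^\top(Q\circ Q)\beta=\operatorname{tr}\{\operatorname{diag}(u^2)Q\operatorname{diag}(\beta)Q\}$$

is uniformly close to $\gamma(1-\gamma)\bar\beta$. By (3) and exchangeability, $\mathbb EQ_{ij}^2=\gamma_n(1-\gamma_n)/n+O(n^{-2})$ for $i\ne j$. Hence $\mathbb EF=\gamma(1-\gamma)\bar\beta+o(1)$.

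Since $\|u^2\|\le\eta_n$, $F$ is $4K\eta_n$-Lipschitz in the rotation. A deviation of size $t$ therefore has probability at most $2\exp(-c_Knt^2/\eta_n^2)$. Moreover, $F$ is linear in $\beta$ and $2K$-Lipschitz in $u$. Take a union bound over the $2^n$ vertices of the cube and a $t$-net of at most $(3/t)^n$ vectors $u$. This succeeds because $\eta_n\to0$. ∎

## Appendix B: Proof of Theorem 2

Suppose that $\operatorname{err}_\kappa(\Pi_n)\to0$ along a subsequence, and restrict to it. In both cases $d\asymp n$. Write $\Sigma_\kappa=\Sigma+\kappa I$.

The proof has the following stages. Section B.1 extracts a positive semi-definite statistic $S(e)$ that is nearly unbiased. Section B.2 turns unbiasedness on $\mathcal E_\delta$ into identities under Gaussian errors. Sections B.3 and B.4 use these to identify $S$ with an explicit matrix $S_0$. Section B.5 shows that $S_0$ has negative spectrum. Section B.6 treats two-way tables.

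### B.1 From a distribution to a matrix

**Lemma 2.** *There is a statistic $S=S(e)\succeq0$ with $\operatorname{tr}S\le(3+\kappa)d$ such that, uniformly over $\mathcal E_\delta$,*

$$\|\mathbb ES-\Sigma_\kappa\|_1=o(d),\qquad\mathbb E\|S\|_F^2=o(d^2).$$

*Proof.* Let $\hat\theta+u$ and $\hat\theta+u'$ be conditionally independent draws from $\Pi_n$. Take a deterministic $B$ with $I\preceq B\preceq3I$. For $t\in\{1,2\}$, let $\zeta\sim\mathrm N(0,tB/d)$ be independent of everything else.

With probability tending to one, $1/2\le\|\zeta\|\le3$ and $\|X\zeta\|_\infty=O(\sqrt{\log n/d})$, so $\zeta/\|\zeta\|\in\mathcal A$. Calibration then implies that the conditional characteristic function of $u$ at $\zeta$ equals $\exp(-\zeta^\top\Sigma_\kappa\zeta/2)+o_P(1)$. Also $\zeta^\top\Sigma_\kappa\zeta=t\operatorname{tr}(B\Sigma_\kappa)/d+o_P(1)$. Taking expectations and integrating out $\zeta$ gives

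$$\mathbb E\exp\{-t\,u^\top Bu/(2d)\}=\exp\{-t\operatorname{tr}(B\Sigma_\kappa)/(2d)\}+o(1).$$

The cases $t=1,2$ show that $\exp\{-u^\top Bu/(2d)\}$ has vanishing variance. Therefore

$$u^\top Bu=\operatorname{tr}(B\Sigma_\kappa)+o_P(d),$$

uniformly in $B$, $\theta_\star$ and the error law. The same argument for $u+u'$ gives $\|u+u'\|^2=2\operatorname{tr}\Sigma_\kappa+o_P(d)$. Hence $u^\top u'=o_P(d)$.

Let $S'(y)=\mathbb E[uu^\top\mathbf 1\{\|u\|^2\le(3+\kappa)d\}\mid y]$. Every symmetric $A$ with $\|A\|\le1$ is the difference of $B=2I+A$ and $B=2I$. Bounded convergence thus gives $\|\mathbb ES'-\Sigma_\kappa\|_1=o(d)$. Likewise $\mathbb E\|S'\|_F^2$ is at most the mean of $(u^\top u')^2$ on the two truncation events, which is $o(d^2)$.

To remove the dependence on $\theta_\star$, let $g\sim\mathrm N(0,I_d)$ and set $S(e)=\mathbb E_gS'(e+nXg)$. If $\theta_\star=ng$, then $y=e+X(ng+X^\top\varepsilon)$. Given $\varepsilon$, the laws of $ng+X^\top\varepsilon$ and $ng$ are within $\|\varepsilon\|/n$ in total variation. Since $\|S'\|_1/d$ is bounded, both estimates pass to $S$, the second by Jensen's inequality. ∎

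### B.2 Extrapolation from the neighbourhood

For case 1, define

$$\psi(x)=\frac{x^2-\gamma(1-\gamma)}{(1-\gamma)^2}+\kappa,\qquad S_0=X^\top\psi[e]X.$$

Then $\mathbb E\|S_0\|_1$ and $\mathbb E\|S_0\|_F^2$ are $O(d)$.

**Lemma 3.** *Fix $k$ and a finite partition of $\mathbb R$ into symmetric cells of positive Gaussian measure. Let $A(\varepsilon)$ be a $d\times d$ matrix of uniformly bounded norm. Suppose it is a sum of terms, each determined by the cells of at most $k$ coordinates of $\varepsilon$. Then, for $\varepsilon\sim\mathrm N(0,I)$,*

$$\mathbb E\operatorname{tr}[\{S-X^\top\operatorname{diag}(\varepsilon^2)X-\kappa I\}A(\varepsilon)]=o(d).$$

*In case 1 the same holds with $S_0$ in place of $S$.*

*Proof.* Call the matrix in braces $T(\varepsilon)$. For $p\in[0,1]$, let $(\varepsilon_i,\xi_i)$ be i.i.d. pairs with density

$$\phi(x)\phi(x')\left[1-p+p\,\frac{\mathbf 1\{x,x'\text{ share a cell}\}}{\text{Gaussian measure of the cell of }x}\right].$$

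Both marginals are standard normal. Put $F(p)=\mathbb E\operatorname{tr}\{T(\varepsilon)A(\xi)\}$. Conditioning on $\varepsilon$ shows that $F$ is a polynomial of degree at most $k$. The quantity to be bounded is $F(1)$.

Let $p_0$ be $\delta$ times the smallest cell probability. For $p\le p_0$, the law of $\varepsilon$ given $\xi$ belongs to $\mathcal E_\delta$. By Lemma 2,

$$|F(p)|\lesssim\mathbb E\|\mathbb E[T\mid\xi]\|_1=o(d).$$

Lagrange interpolation at $k+1$ fixed points of $[0,p_0]$ gives $F(1)=o(d)$.

For $S_0$ we verify the same bound directly. The conditional variances $\sigma_j^2=\mathbb E[\varepsilon_j^2\mid\xi]$ are bounded and i.i.d. with mean one. From $\mathbb E[e^2\mid\xi]=(M\circ M)\sigma^2$ and (3),

$$\mathbb E[\psi(e_i)\mid\xi]-\sigma_i^2-\kappa=\frac{\sum_jQ_{ij}^2(\sigma_j^2-1)}{(1-\gamma)^2}+O(|Q_{ii}|)+o(1).$$

Since $\|X^\top\operatorname{diag}(v)X\|_1\le\sum_i|v_i|$ and $D(X)$ is bounded,

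$$\mathbb E\|\mathbb E[T\mid\xi]\|_1\lesssim\sum_i\Big\{\Big(\sum_jQ_{ij}^4\Big)^{1/2}+|Q_{ii}|\Big\}+o(n)=o(d).\qquad∎$$

For the rest of this appendix, $\varepsilon\sim\mathrm N(0,I)$. Sections B.3–B.5 concern case 1.

### B.3 Conditioning a matrix word on the residuals

Call centred, jointly Gaussian vectors $v^1,\dots,v^m\in\mathbb R^n$ *admissible* if

$$\operatorname{Cov}(v^r,v^s)=\alpha_{rs}I+\beta_{rs}Q,\qquad|\alpha_{rs}|,|\beta_{rs}|\le1.$$

Let $f_1,\dots,f_m$ be bounded, with two bounded continuous derivatives, and suppose $\mathbb Ef_r(\sqrt{\alpha_{rr}}Z)=0$. Define

$$w=f_1[v^1]\,Q\,f_2[v^2]\cdots Q\,f_m[v^m],\qquad N=QwQ,$$

with $N=Q$ when $m=0$. Write $w_f(v)$ when every argument equals $v$. Finally, let $H_nf(x)=\mathbb Ef(x+\sqrt{\gamma_n}Z)$.

The next lemma shows that conditioning on $e$ acts on each factor separately. This is the form taken by a free product of completely positive maps (Boca, 1991). We need it with a bounded error in the unnormalized Frobenius norm.

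**Lemma 4.** *With constants depending only on $m$, $D(X)$ and the bounds on the $f_r$:*

1. *$\mathbb E|N|_4^4$ and $\mathbb E\|\operatorname{dg}N\|_F^2$ are $O(1)$. For $m\ge1$, so is $\|\mathbb Ew\|_F$.*
2. *If $\mathbb Ef_r(Z)=0$ for all $r$, then $\mathbb E\big\|\mathbb E[w_f(\varepsilon)\mid e]-w_{H_nf}(e)\big\|_F^2=O(1)$.*

*Proof.* We first record an interpolation bound. Let $V_0,V_1$ be independent centred Gaussian families of $m$ vectors. Suppose the covariance blocks of $V_1$ minus those of $V_0$ are $\Delta_{rs}=a_{rs}I+b_{rs}Q$, with bounded coefficients and $a_{rr}=0$. Evaluate $w$ at $\sqrt tV_1+\sqrt{1-t}V_0$ plus any fixed shift.

By Gaussian integration by parts, $\frac{d}{dt}\mathbb Ew$ is the expectation of

$$\frac12\sum_rb_{rr}\,(\cdots)f_r''[v^r](\operatorname{dg}Q)(\cdots)+\sum_{r<s}(\cdots)f_r'[v^r]\,(\Delta_{rs}\circ N_{rs})\,f_s'[v^s](\cdots).$$

Here $N_{rs}=Qf_{r+1}[v^{r+1}]\cdots f_{s-1}[v^{s-1}]Q$, with $N_{r,r+1}=Q$. The omitted factors are unchanged and have bounded operator norm. The displayed matrix therefore has Frobenius norm at most a constant times

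$$\|\operatorname{dg}Q\|_F+\sum_{r<s}\big(\|\operatorname{dg}N_{rs}\|_F+|Q|_4|N_{rs}|_4\big).\tag{5}$$

*Part 1.* We use induction on $m$. The case $m=0$ is the assumption on $D(X)$. For $m\ge1$, let $V_1$ be the given family and let $V_0$ consist of independent $\mathrm N(0,\alpha_{rr}I)$ vectors. At $t=0$ we have $\mathbb Ew=0$. Each interpolated family is admissible with the same $\alpha_{rr}$. So (5) and the induction hypothesis give $\|\mathbb Ew\|_F=O(1)$, and hence $\|\mathbb EN\|_F=O(1)$.

For the fluctuations, write $N=L^rf_r[v^r]R^r$, where $L^r$ and $R^r$ are shorter words of the same form as $N$. Then $\partial N_{ij}/\partial v^r_k=L^r_{ik}f_r'(v^r_k)R^r_{kj}$. The row and column sums of $L^r\circ L^r$ are at most $\|L^r\|^2$, so its operator norm is bounded. By (F4),

$$\mathbb E|N-\mathbb EN|_4^4\lesssim\sum_r\mathbb E\|(L^r\circ L^r)(R^r\circ R^r)\|_F^2\lesssim\sum_r\mathbb E|R^r|_4^4,$$

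$$\sum_i\operatorname{Var}N_{ii}\lesssim\sum_r\mathbb E\sum_{i,k}(L^r_{ik}R^r_{ki})^2\le\sum_r\mathbb E|L^r|_4^2|R^r|_4^2.$$

Both are $O(1)$ by induction. Since $|\mathbb EN|_4\le\|\mathbb EN\|_F$, part 1 follows.

*Part 2.* We have $\varepsilon=e+P\varepsilon$ with independent summands. Condition on $e$ and use it as the shift in every argument. Take $V_1=(P\varepsilon,\dots,P\varepsilon)$, and let $V_0$ consist of independent $\mathrm N(0,\gamma_nI)$ vectors. Then $\Delta_{rr}=Q$, and $\Delta_{rs}=P$ for $r\ne s$. The endpoints of the interpolation are $\mathbb E[w_f(\varepsilon)\mid e]$ and $w_{H_nf}(e)$.

Unconditionally, the interpolated family has covariance blocks $I-(1-t)Q$ on the diagonal and $M+tP$ off it. It is therefore admissible with $\alpha_{rr}=1$. By part 1, (5) has bounded second moment uniformly in $t$. Jensen's inequality completes the proof. ∎

### B.4 Asymptotic completeness

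Let $\mathcal C$ be the algebra of even continuous functions with a finite limit at infinity. Let $X'$ be a normalized Gaussian design of size $n\times d$, and let $v\sim\mathrm N(0,(1-\gamma)I)$ be independent of it.

**Proposition 1.** *Let $g\in\mathcal C$, $Y=X^\top g[e]X$ and $Y'=X'^\top g[v]X'$. For every continuous $\chi$,*

$$\mathbb E\operatorname{tr}\{(S-S_0)\chi(Y)\}=o(d),\qquad\mathbb E\operatorname{tr}\chi(Y)=\mathbb E\operatorname{tr}\chi(Y')+o(d).$$

*Proof.* The spectra of $Y$ and $Y'$ are uniformly bounded, and $\mathbb E\|S-S_0\|_1=O(d)$. By Weierstrass approximation it suffices to take $\chi(x)=x^j$.

In $Y^j=X^\top g[e]P\cdots Pg[e]X$, substitute $P=Q+\gamma_nI$ and merge adjacent diagonal factors. Split each resulting function into its mean under $\mathrm N(0,1-\gamma)$ and a centred part. By (3), a word with a constant factor is a combination of shorter words. Induction on the length gives

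$$Y^j=c_0I+\sum_hc_h\,X^\top w_h(e)X.\tag{6}$$

The sum is over a finite list of tuples $h$ of centred functions in $\mathcal C$. The list does not depend on $n$, and the coefficients are polynomials in $\gamma_n$. The same identity holds for $Y'$ with the same coefficients.

For the second claim, approximate each $h_r$ uniformly by a smooth function and recentre it. Since $\operatorname{Cov}(e)=(1-\gamma_n)I-Q$, Lemma 4(1) shows that every nonempty word in (6) has expected trace $o(d)$. The same holds for $Y'$ by Lemmas 1 and 4(1). Both expected traces are thus $c_0d+o(d)$.

For the first claim, let $Hf(x)=\mathbb Ef(x+\sqrt\gamma Z)$. The set $\{Hf:f\in C_c^\infty\}$ is dense in $C_0(\mathbb R)$. Indeed, a finite signed measure that annihilates it has zero convolution with a Gaussian, and hence zero Fourier transform.

After symmetrizing, each $h_r$ is therefore uniformly as close as we wish to some $Hf_r$, where $f_r$ is even, smooth and constant outside a compact set. We may take $\mathbb Ef_r(Z)=0$, because $\mathbb Ef_r(Z)=\mathbb EHf_r(\sqrt{1-\gamma}Z)$. Also $H_nf_r\to Hf_r$ uniformly.

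A uniformly small change in the functions changes a word by a small amount in operator norm. So it suffices to prove

$$\mathbb E\operatorname{tr}\{(S-S_0)X^\top w_{H_nf}(e)X\}=o(d).$$

The matrix $S-S_0$ is a function of $e$ with $\mathbb E\|S-S_0\|_F^2=o(d^2)$. By Lemma 4(2) and the Cauchy–Schwarz inequality, we may replace $w_{H_nf}(e)$ by $w_f(\varepsilon)$ at a cost of $o(d)$.

Now approximate the $f_r$ uniformly by even step functions. Then $A(\varepsilon)=X^\top w_f(\varepsilon)X$ satisfies the hypothesis of Lemma 3 with $k=m$. Subtracting the two conclusions of that lemma gives the claim. The term $c_0I$ is covered by $A=I$. ∎

### B.5 Negative spectrum

**Lemma 5.** *If $\gamma>\gamma_\star(\kappa)$, there is $c>0$ such that $X'^\top\psi[v]X'$ has at least $cd$ eigenvalues below $-c$, with probability tending to one.*

*Proof.* Letting $b\downarrow0$ shows that $\gamma_\star(\kappa)\ge\kappa/(1+\kappa)$, so $\varrho>0$. The variables $\tau_i=(1-\gamma)\psi(v_i)$ are distributed as $Z^2-\varrho$.

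Suppose the limiting law in (F3) were supported on $[0,\infty)$. Then $m(z)$ would be positive, continuous and increasing on $(-\infty,0)$, with limit zero at $-\infty$. By continuity, (2) holds at negative $z$ as long as $m(z)<1/\varrho$.

If $m(z)$ approached $1/\varrho$, the right side of (2) would tend to $-\infty$, because $\mathbb EZ^{-2}=\infty$. The left side would stay bounded. Hence $m_0=\lim_{z\uparrow0}m(z)<1/\varrho$, and

$$\mathbb E\{1+m_0(Z^2-\varrho)\}^{-1}=1-\gamma.$$

With $b=1/m_0-\varrho>0$, this reads $(b+\varrho)\mu(b)=1-\gamma$. By (4), $\gamma\le\gamma_\star(\kappa)$, a contradiction.

So there is $c'>0$ such that, with probability tending to one, $G^\top\operatorname{diag}(\tau)G\preceq-c'dI$ on a subspace of dimension at least $c'd$. Take $X'$ to have the column space of $G$. Since $\|G\|^2\le5n$ with probability tending to one, the min–max principle gives the result. ∎

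We now finish case 1. Let $\chi(x)=\min\{1,\max(-x,0)\}$ and $g=\min(\psi,L)$. The function $x\chi(x)$ is nonpositive and nondecreasing, and $Y'\preceq X'^\top\psi[v]X'$. By Lemma 5,

$$\mathbb E\operatorname{tr}\{Y'\chi(Y')\}\le-c_1d$$

for large $n$, where $c_1>0$ does not depend on $L$.

The matrix $S_0-Y$ is positive semi-definite. Its expected trace is at most $\sum_i\mathbb E\psi(e_i)^2/L\le c_2d/L$. Since $S\succeq0$ and $0\preceq\chi(Y)\preceq I$, Proposition 1 gives

$$0\le\mathbb E\operatorname{tr}\{S\chi(Y)\}=\mathbb E\operatorname{tr}\{S_0\chi(Y)\}+o(d)\le(-c_1+c_2/L)\,d+o(d).$$

This is impossible for large $L$, which proves case 1.

### B.6 Two-way tables

Fix $\lambda\in(0,1/2)$. Use the cells $J_0=[-\lambda,\lambda]$, $J_1=\{x:||x|-1|\le\lambda\}$, and the complement of their union. Within table $t$, define two events:

- $E_t$: the error $\varepsilon_{11}$ lies in $J_1$, and all other errors lie in $J_0$.
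- $E_t'$: the errors $\varepsilon_{12},\dots,\varepsilon_{1m}$ lie in $J_1$, and all other errors lie in $J_0$.

Subtracting $\operatorname{sign}(\varepsilon_{11})$ from the first row maps $E_t$ injectively into $E_t'$. This map preserves Lebesgue measure. It also preserves $e$, because it changes only a row effect. It changes the Gaussian density by a factor bounded in terms of $m$.

Let $a_t$ be the unit vector for which $Xa_t$ is $m^{-1/2}$ times the indicator of the first column of table $t$. Since $S\succeq0$,

$$\sum_t\mathbb E[a_t^\top Sa_t;E_t]\le C_m\sum_t\mathbb E[a_t^\top Sa_t;E_t'].$$

Apply Lemma 3, with $k=m^2$, to $A=\sum_t\mathbf 1_{E_t}a_ta_t^\top$ and to its analogue for $E_t'$. Both have norm at most one. Up to a total error $o(d)$, we may replace $a_t^\top Sa_t$ on each side by the mean of $\varepsilon^2$ over the first column. That mean is at least $(1-\lambda)^2/m$ on $E_t$ and at most $\lambda^2$ on $E_t'$. Therefore

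$$\mathbb P(E_1)(1-\lambda)^2/m\le C_m\mathbb P(E_1')\lambda^2.$$

The ratio $\mathbb P(E_1')/\mathbb P(E_1)$ is bounded in terms of $m$ alone, so this fails for small $\lambda$. ∎

## Appendix C: Proof of Theorem 1

**Part 1.** For $u=Xa$,

$$a^\top\tilde\Sigma a=(1-\gamma_n)^{-2}\sum_i(u_i^2-\gamma_n/n)e_i^2.$$

This is a quadratic form in $\varepsilon$ whose matrix has Frobenius norm $O(\eta_n)$. Its variance is therefore $O(\eta_n^2)$.

Now $\mathbb Ee^2=(M\circ M)\sigma^2$. Apply Lemma 1 to $u$ and to the constant unit vector to get

$$\mathbb E\sum_iu_i^2e_i^2=(1-\gamma)^2a^\top\Sigma a+\gamma(1-\gamma)\overline{\sigma^2}+o_P(1),\qquad\frac{\mathbb E\|e\|^2}n=(1-\gamma)\overline{\sigma^2}+o_P(1).$$

The terms in $\overline{\sigma^2}$ cancel, which proves part 1.

**Part 2.** By part 1, it suffices to show that $\tilde\Sigma+\kappa I\succeq0$ with probability tending to one, uniformly over $\mathcal E_\delta$. With $z=e/\sqrt{1-\gamma_n}$,

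$$(1-\gamma_n)(\tilde\Sigma+\kappa I)=X^\top\operatorname{diag}(z^2)X-\hat\varrho I,\qquad\hat\varrho=\gamma_n\frac{\|e\|^2}{n-d}-\kappa(1-\gamma_n).$$

Let $\lambda>0$ be small and take $\delta<\lambda/2$. By Chebyshev's inequality, $\hat\varrho\le\varrho+\lambda$ with probability tending to one. This settles the case $\varrho<0$, so assume $\varrho\ge0$. By (4), we can choose $b>0$ with $(b+\varrho)\mu(b)<1-\gamma$.

*Gaussian errors.* Let $\varepsilon^0\sim\mathrm N(0,I)$ be independent of $X$, and put $z^0=M\varepsilon^0/\sqrt{1-\gamma_n}$. For $B\subset\{1,\dots,n\}$ with $|B|\le\lambda n$, define

$$q_i^B=(|z_i^0|-\lambda)_+^2\mathbf 1\{i\notin B\},\qquad\mathcal K_B=\Big\{v\perp z^0:\ \|v\|=1,\ \sum_iq_i^Bv_i^2\le\varrho+\lambda\Big\}.$$

On $\mathcal K_B$ we have $\sum_i(b+q_i^B)v_i^2\le b+\varrho+\lambda$. By the Cauchy–Schwarz inequality, its squared Gaussian width is at most

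$$(b+\varrho+\lambda)\sum_i\frac1{b+q_i^B}\le n(b+\varrho+\lambda)\left\{\mathbb E\frac1{b+(|Z|-\lambda)_+^2}+\frac\lambda b+o_P(1)\right\}.$$

Here we used that $z^0$ has a uniform direction and $\|z^0\|^2/n\to1$. For all small $\lambda$, the bound is at most $(1-\gamma-c)n$ with probability tending to one, where $c>0$ does not depend on $\lambda$ or $B$.

Given $z^0$, the column space of $X$ is uniform in $(z^0)^\perp$, where it has codimension $n-d-1$. By (F2), it meets a given $\mathcal K_B$ with probability at most $\exp(-c'n)$, with $c'$ independent of $\lambda$. Fix $\lambda$ so small that there are at most $\exp(c'n/2)$ sets $B$.

Let $\Omega$ be the event that the column space avoids every $\mathcal K_B$. It depends only on $(X,\varepsilon^0)$, and $\mathbb P(\Omega\mid X)\to1$ in probability.

*General errors.* Fix $X$ and a law in $\mathcal E_\delta$. Each error density has the form $(1-\delta)\phi+\delta\rho_i$, where $\rho_i\le2\phi$ is a symmetric density. We can therefore couple $\varepsilon_i$ to $\varepsilon_i^0$, independently over $i$, with $\mathbb E(\varepsilon_i-\varepsilon_i^0)^2\le3\delta$. Then $\|z-z^0\|^2\le4\delta n/(1-\gamma)$ with probability tending to one, uniformly over the law.

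Take $\delta\le(1-\gamma)\lambda^3/4$. The set $B=\{i:|z_i-z_i^0|>\lambda\}$ then has at most $\lambda n$ elements, and $z_i^2\ge q_i^B$ for every $i$. On $\Omega$ it follows that $X^\top\operatorname{diag}(z^2)X\succ(\varrho+\lambda)I$, as required.

**Part 3.** By Lemma 1, $D(X)\le K_0$ with probability tending to one, for a constant $K_0$. Apply Theorem 2(1) to designs that minimize $R_n$ to within $1/n$ subject to $D(X)\le K_0$. This gives one eventual lower bound $c>0$ for all such designs. ∎

## Appendix D: Proof of Theorem 3

**Part 1.** We use the usual second-moment recursion for least-squares SGD (see, e.g., Défossez and Bach, 2014). Put $u=\theta-\hat\theta$ and $A_i=I-2x_ix_i^\top$. One step is $u\mapsto A_Iu+2x_Ie_I$. We have $\|A_i\|\le1$ and

$$\mathbb E\|A_Iw\|^2=\|w\|^2-\frac4n\sum_i(1-P_{ii})(x_i^\top w)^2\le\Big(1-\frac{4(1-\ell)}n\Big)\|w\|^2.\tag{7}$$

So there is a unique stationary law, and it has finite second moments. Since $X^\top e=0$, the conditional mean of the next iterate is $(1-2/n)u$. This gives the mean and the autocovariance.

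Let $s_i$ be the stationary mean of $(e_i-x_i^\top u)^2$. Stationarity gives

$$C=(1-4/n)C+(4/n)X^\top\operatorname{diag}(s)X,\qquad s_i=e_i^2+x_i^\top Cx_i.$$

Thus $C=X^\top\operatorname{diag}(s)X$ and $s=e^2+(P\circ P)s$. The matrix $P\circ P$ is nonnegative with row sums $P_{ii}\le\ell$. Hence $(I-P\circ P)^{-1}$ is nonnegative with row sums at most $1/(1-\ell)$. Finally,

$$\big[(I-P\circ P)(\mathbb Es-\sigma^2)\big]_i=\big[(M\circ M-I+P\circ P)\sigma^2\big]_i=2\sum_jP_{ij}^2(\sigma_j^2-\sigma_i^2),$$

which gives the bound on $\|\mathbb EC-\Sigma\|$.

The linear map $\sigma^2\mapsto\mathbb Es$ has nonnegative entries and fixes constants. It follows that $1/K\le\mathbb Es_i\le K$.

**Part 2.** The quantity $a^\top Ca$ is a quadratic form in $\varepsilon$ whose matrix has Frobenius norm at most $\eta_n/(1-\ell)$. So $a^\top(C-\mathbb EC)a\to0$ in probability.

Let $w_0=a$, $w_{k+1}=A_{I_k}w_k$ and $z_k=Xw_k$. These are independent of $e$. Reversing the order of the i.i.d. indices shows that, under $\nu$, $a^\top u$ is distributed as

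$$\sum_{k\ge0}2e_{I_k}z_{k,I_k}.$$

Given $e$, the summands are martingale differences, because $X^\top e=0$. Their total conditional variance is

$$V=\frac4n\sum_{k\ge0}w_k^\top X^\top\operatorname{diag}(e^2)Xw_k,\qquad\mathbb E[V\mid e]=a^\top Ca.$$

We check the conditions of the martingale central limit theorem. By (7), the terms with $k>Tn$ contribute $O(\exp\{-4(1-\ell_0)T\})$ to $\mathbb EV$.

Next, $z_{k+1}=z_k-2z_{k,I_k}P_{\cdot I_k}$. Expand fourth powers, and use $Pz_k=z_k$, $\sum_jP_{ij}^2\le1$ and Young's inequality. This gives

$$\mathbb E\sum_iz_{k+1,i}^4\le\Big(1+\frac{-8+24+32+16}n\Big)\mathbb E\sum_iz_{k,i}^4.$$

So $\mathbb E\sum_iz_{k,i}^4\le\exp(64T)\eta_n^2$ for $k\le Tn$. Since $\mathbb Ee_i^4\le3K$, the fourth moments of these summands add up to $o(1)$. Together with the tail bound, this is Lindeberg's condition.

It remains to show that $V$ concentrates. Replacing $e_i^2$ by $\min(e_i^2,L)$ changes $V$ by $O(1/L)$ in mean. Fix $k\le Tn$ and a symmetric $B$ with $\|B\|\le L$. The Doob martingale of $w_k^\top Bw_k$ has the form $w_j^\top B_jw_j$ with $\|B_j\|\le L$. Each increment has conditional variance at most

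$$\frac{16}n\sum_iz_{j,i}^2\big(x_i^\top B_{j+1}w_j-z_{j,i}\,x_i^\top B_{j+1}x_i\big)^2\le\frac{64L^2}n\|z_j\|_\infty^2.$$

Hence $\operatorname{Var}(w_k^\top Bw_k)\le64L^2T\exp(32T)\eta_n$. Letting $n\to\infty$, and then $L,T\to\infty$, gives $\mathbb E|V-a^\top Ca|\to0$.

The martingale central limit theorem now applies conditionally on $e$, along subsequences on which these conditional bounds vanish almost surely. All the estimates are uniform, so part 2 follows.

**Part 3.** By Lemma 1, $\ell\to\gamma$ in probability. Put $\beta=\mathbb Es\in[0,K]^n$, so that $(I-P\circ P)\beta=(M\circ M)\sigma^2$. For a unit vector $v$ with $\|v\|_\infty\le\eta_n$, Lemma 1 gives

$$(1-\gamma^2)(v^2)^\top\beta=(1-\gamma)^2(v^2)^\top\sigma^2+\gamma(1-\gamma)(\bar\beta+\overline{\sigma^2})+o_P(1).$$

Taking $v$ constant shows that $\bar\beta=\overline{\sigma^2}+o_P(1)$. Taking $v=Xa$ then gives the stated formula. ∎
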